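\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}

\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \x {\mathbf{x}}
\def \w {\mathbf{w}}
\def \uu {\mathbf{u}}
\def \g {\mathbf{g}}
\def \h {\mathbf{h}}
\def \cc {\mathbf{c}}
\def \wh {\widehat{\w}}
\def \wb {\overline{\w}}
\def \lh {\widehat{\ell}}
\def \rh {\widehat{r}}
\def \G {\mathcal{G}}
\def \eps {\varepsilon}

\title{Adaptive Stochastic Optimization of Smooth Loss\\ at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Fix a convex function $\phi\geq 0$ such that $\phi'$ is $\gamma$-Lipschitz and $|\phi'|\leq L$. Write $\Omega_r=\{\w\in\R^d:|\w|\leq r\}$ and take $\Omega_R$ as the domain. We allow both $L=\infty$ and $R=\infty$. From i.i.d.\ examples $(\x_t,y_t)$, $t=1,\ldots,T$, with $|\x_t|\leq 1$ and $y_t=\pm1$, we form the losses $\ell_t(\w)=\phi(y_t\w^{\top}\x_t)$. We look for a point $\wh\in\Omega_R$ at which $\ell(\w)=\E[\ell_t(\w)]$ is small. The upper bounds below use only the following properties of this model, and they apply to any losses that have them.
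\begin{itemize}
\item[(A)] The $\ell_t$ are i.i.d., nonnegative and convex on $\R^d$, with finite mean $\ell$. Their gradients are $\gamma$-Lipschitz and have norm at most $L\in(0,\infty]$.
\item[(B)] The loss at the origin is a constant, $\ell_t(0)=\phi_0$.
\end{itemize}

The standard method takes projected gradient steps $\w_{t+1}=\pi_{\Omega_R}(\w_t-\eta\nabla\ell_t(\w_t))$ from $\w_1=0$ and averages the iterates. Its guarantees against a comparator $\uu$ have the form
\begin{equation}\label{eqn:form}
\ell(\wh)\leq\ell(\uu)+K\left(\frac{\Lambda}{T}+\sqrt{\ell(\uu)\frac{\Lambda}{T}}\right),
\end{equation}
where $K$ is a numerical constant. \citet{srebro} proved (\ref{eqn:form}) in expectation with $\Lambda=\gamma|\uu|^2$, for a step size computed from $|\uu|$ and $\ell(\uu)$. \citet{jin} gave a version with failure probability $O(\delta)$, together with a doubling scheme that estimates the optimal loss. There $\uu$ is a minimizer $\w_*$ of $\ell$ over $\Omega_R$, and
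\begin{equation}\label{eqn:jin}
\Lambda=\gamma R^2+\big(LR+\phi(0)\big)\left(1+\log\frac1\delta+\log\lceil\log_2T\rceil\right).
\end{equation}

Two limitations remain in (\ref{eqn:jin}). The first is that it depends on a bound $LR+\phi(0)$ on the loss, which the result in expectation does not need. The adaptive step sizes of \citet{streeter} and \citet{duchi} make the doubling scheme unnecessary, but they do not protect against heavy tails. For unbounded smooth losses, \citet{galli} prove high probability bounds under interpolation, and also when the gradient at $\w_*$ is sub-Gaussian. In the second case their step size depends on $T$, $\gamma$, $|\w_*|$ and the noise level, and they ask for adaptive methods. Clipping or rejecting large gradients gives optimal bounds under heavy tails, with a threshold computed from a known moment bound \citep{carmon24,liua,zhang}. Unclipped methods adapt to the moment bound, but in expectation \citep{liub}.

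The second limitation is that (\ref{eqn:jin}) pays for the radius $R$ given to the algorithm, however small the comparator is. Methods that adapt to the comparator typically lose a logarithmic factor \citep{orabona,jacobsen,zhao} or a doubly logarithmic one \citep{carmon22}. The closest result is that of \citet{lawrence}. Their hold-out method loses a doubly logarithmic factor, and they remove it by solving a regularized empirical risk minimization problem. \citet{kreisler} extend this to unknown $L$ by allowing an improper predictor. The rate in both papers is $L|\w_*|\sqrt{\log(1/\delta)/T}$, which does not improve when the loss is small.

We remove each of the two limitations. Define
\begin{equation}\label{eqn:new}
\Lambda(r)=\gamma r^2+v(r)\log\frac1\delta,\qquad v(r)=r\min\{\gamma r,L\}.
\end{equation}
Under (A) alone, a method whose only inputs are $R$ and $\delta$ satisfies (\ref{eqn:form}) with probability $1-\delta$, for $\uu=\w_*$ and $\Lambda=\Lambda(R)$ (Theorem~\ref{thm:clip}). Our main result is for (A) and (B), and so covers Jin's setting. \emph{With probability $1-\delta$, a one-pass method satisfies (\ref{eqn:form}) with $\Lambda=\Lambda(|\uu|)$ for all $\uu\in\Omega_R$ simultaneously, even when $R=\infty$} (Theorem~\ref{thm:main}). Compared with (\ref{eqn:jin}), the radius is replaced by $|\uu|$, the terms $\phi(0)$ and $\log\log T$ disappear, and $L$ may be infinite. To our knowledge, this is the first bound of the form (\ref{eqn:form}) that adapts to both $|\uu|$ and $\ell(\uu)$ at the cost of only a constant factor. We end by showing that the rate is optimal when $L\geq\gamma R$, that the coefficient of $\log(1/\delta)$ is optimal for every $L$, and that the two limitations cannot be removed together. We have not optimized the constants.

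\bigskip

We begin with the first limitation. Fix a radius $0<r<\infty$, a number of rounds $n$ and a confidence parameter $s\geq1$, and set $k=\lceil5s\rceil$. Let $[\g]_\lambda$ be the projection of a vector $\g$ onto the ball of radius $\lambda$. Starting at $\w_1=0$, in round $t$ we compute $\g_t=\nabla\ell_t(\w_t)$ and let $\tau_t$ be the $k$th largest of $|\g_1|,\ldots,|\g_t|$, with $\tau_t=0$ for $t<k$. The update is
\begin{equation}\label{eqn:update}
\h_t=[\g_t]_{\tau_t},\qquad
\eta_t=\frac{\sqrt2\,r}{\sqrt{\sum_{i\leq t}|\h_i|^2}},\qquad
\w_{t+1}=\pi_{\Omega_r}(\w_t-\eta_t\h_t),
\end{equation}
and the iterate stays in place while the denominator is zero. The output is $\wb=\frac1n\sum_{t\leq n}\w_t$.

Thresholds taken from order statistics appear in the trimmed mean \citep{lugosi}, in quantile clipping of gradients \citep{merad}, and in the clipping of predictions by \citet{kreisler}. The property we use is that (\ref{eqn:update}) competes, on every sample path, with each fixed threshold that is exceeded fewer than $k$ times. This extends the telescoping argument of \citet{cutkosky} for the running maximum.

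Throughout this part, $\w_*$ minimizes $\ell$ over $\Omega_r$ and $\Delta_t=\ell(\w_t)-\ell(\w_*)\geq0$. Once $\eta_t$ is defined, each step satisfies
\[
\langle\h_t,\w_t-\w_*\rangle\leq\frac{|\w_t-\w_*|^2-|\w_{t+1}-\w_*|^2}{2\eta_t}+\frac{\eta_t}{2}|\h_t|^2 .
\]
The step sizes do not increase, $|\w_t-\w_*|\leq2r$, and $\sum_ta_t/\sqrt{a_1+\cdots+a_t}\leq2\sqrt{\sum_ta_t}$ for $a_t\geq0$. So for every $N\leq n$,
\[
\sum_{t\leq N}\langle\h_t,\w_t-\w_*\rangle\leq2\sqrt2\,r\Big(\sum_{t\leq N}|\h_t|^2\Big)^{1/2}.
\]
Take any $\lambda>0$, put $\cc_t=[\g_t]_\lambda$, and suppose that fewer than $k$ of $|\g_1|,\ldots,|\g_N|$ exceed $\lambda$. Then $\tau_t\leq\lambda$ for $t\leq N$, so that $|\h_t|\leq|\cc_t|$ and
\[
|\cc_t-\h_t|=\min\{|\g_t|,\lambda\}-\min\{|\g_t|,\tau_t\}=\int_0^\lambda\mathbf{1}\{\tau_t\leq z<|\g_t|\}\,dz .
\]
For a fixed $z$, the indicator is nonzero for at most $k-1$ values of $t$. Indeed, $\tau_t>z$ from the moment that $k$ norms have exceeded $z$. Hence $\sum_{t\leq N}|\cc_t-\h_t|\leq(k-1)\lambda\leq5s\lambda$, and
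\begin{equation}\label{eqn:path}
\sum_{t\leq N}\langle\cc_t,\w_t-\w_*\rangle\leq2\sqrt2\,r\Big(\sum_{t\leq N}|\cc_t|^2\Big)^{1/2}+10r\lambda s .
\end{equation}
The level $\lambda$ occurs only in the analysis, so it may depend on the unknown distribution.

To pass from (\ref{eqn:path}) to the expected loss we use two standard inequalities. We write $\E_t$ for expectation conditional on the rounds before $t$.

\begin{thm}[Bernstein inequalities]\label{thm:bern}
Let $\xi>0$.
\begin{itemize}
\item[(i)] Let $X_1,\ldots,X_n$ be martingale differences with $X_t\leq b$, and fix $0<\theta\leq1/b$. With probability at least $1-e^{-\xi}$,
\[
\sum_tX_t<\theta\sum_t\E_t[X_t^2]+\xi/\theta .
\]
\item[(ii)] Let $V_1,\ldots,V_n$ be independent centered vectors in $\R^d$ with $|V_t|\leq b$ and $\E|V_t|^2\leq\sigma^2$. With probability at least $1-2e^{-\xi}$,
\[
\Big|\frac1n\sum_tV_t\Big|\leq\sigma\sqrt{\frac{2\xi}{n}}+\frac{2b\xi}{3n}.
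\]
\end{itemize}
\end{thm}

Part (i) is a form of the inequality of \citet{freedman}; it follows from Markov's inequality and $e^z\leq1+z+z^2$ for $z\leq1$. Part (ii) is the Bernstein form of \citet[Theorem 3.4]{pinelis}.

Let $q_t=\lambda^{-2}\,\E_t\big[|\g_t||\cc_t|\big]$. Since $|\cc_t|^2$ and $\lambda|\g_t-\cc_t|$ are both at most $|\g_t||\cc_t|$,
\[
\E_t|\cc_t|^2\leq\lambda^2q_t,\qquad\E_t|\g_t-\cc_t|\leq\lambda q_t .
\]
We claim that if a deterministic $\lambda>0$ satisfies
\begin{equation}\label{eqn:cond}
q_t\leq\frac sn+\frac{\Delta_t}{32r\lambda}\qquad\text{almost surely, for all }t\leq n,
\end{equation}
then with probability at least $1-2e^{-s}$,
\begin{equation}\label{eqn:master}
\ell(\wb)-\ell(\w_*)\leq\frac{32r\lambda s}{n}.
\end{equation}
To prove the claim, first bound a single round. Convexity and (\ref{eqn:cond}) give
\[
\Delta_t\leq\langle\E_t\g_t,\w_t-\w_*\rangle\leq2r\lambda(1+q_t)\leq4r\lambda s+\Delta_t/16,
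\]
so $\Delta_t\leq5r\lambda s$. Let $N\leq n$ be the largest index with $\sum_{t\leq N}\Delta_t\leq32r\lambda s$. The indicator $I_t=\mathbf{1}\{t\leq N\}$ depends only on $\w_1,\ldots,\w_t$, so it is determined before round $t$. By (\ref{eqn:cond}), $\sum_{t\leq N}q_t\leq2s$.

We apply Theorem~\ref{thm:bern}(i) twice, with $\xi=s$. For $X_t=I_t(|\cc_t|^2-\E_t|\cc_t|^2)/\lambda^2$ we have $X_t\leq1$ and $\E_tX_t^2\leq I_tq_t$. Taking $\theta=1$ gives
\[
\sum_{t\leq N}|\cc_t|^2<5s\lambda^2 .
\]
In particular, fewer than $k$ of the first $N$ norms exceed $\lambda$, and (\ref{eqn:path}) applies. For $X_t=I_t\langle\E_t\cc_t-\cc_t,\w_t-\w_*\rangle$ we have $X_t\leq4r\lambda$ and $\E_tX_t^2\leq4r^2\lambda^2I_tq_t$. Taking $\theta=1/(4r\lambda)$ gives $\sum_tX_t\leq6r\lambda s$. On the intersection of these two events,
\begin{align*}
\sum_{t\leq N}\Delta_t
&\leq\sum_{t\leq N}\big\langle\cc_t+(\E_t\cc_t-\cc_t)+\E_t[\g_t-\cc_t],\ \w_t-\w_*\big\rangle\\
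&\leq(2\sqrt{10}+10)r\lambda s+6r\lambda s+4r\lambda s\leq27r\lambda s .
\end{align*}
If $N<n$, adding $\Delta_{N+1}\leq5r\lambda s$ contradicts the maximality of $N$. So $N=n$, and Jensen's inequality gives (\ref{eqn:master}).

It remains to choose $\lambda$. Under (A) we have $0\leq\ell_t(\w-\nabla\ell_t(\w)/\gamma)\leq\ell_t(\w)-|\nabla\ell_t(\w)|^2/(2\gamma)$, which is the self-bounding property
\begin{equation}\label{eqn:self}
|\nabla\ell_t(\w)|^2\leq2\gamma\,\ell_t(\w).
\end{equation}
The bounds are simplest for the square root of the loss. Put
\begin{equation}\label{eqn:defs}
\Psi(r)=\min_{\w\in\Omega_r}\sqrt{\ell(\w)},\qquad
\eps(r)=\sqrt{\frac{\max\{\gamma r^2,\ s\,v(r)\}}{n}},\qquad
\alpha=\sqrt{\frac{\gamma s}{n}},
\end{equation}
and abbreviate $\mu=\Psi(r)$ and $\eps=\eps(r)$.

Suppose first that $r\leq L/\gamma$, so that $\eps=\alpha r$. By (\ref{eqn:self}), $\lambda^2q_t\leq2\gamma(\mu^2+\Delta_t)$. Thus (\ref{eqn:cond}) holds for $\lambda=\max\{\mu\sqrt{2\gamma n/s},\,64\gamma r\}$. The right side of (\ref{eqn:master}) is then $\max\{a\mu,a^2\}$ with $a=32\sqrt2\,\eps$. Therefore $\sqrt{\ell(\wb)}\leq\mu+46\eps$.

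Suppose next that $r>L/\gamma$, so that $n\eps^2=\max\{\gamma r^2,Lrs\}$. Here we use (\ref{eqn:path}) directly, with $N=n$, $\lambda=L$ and $\cc_t=\g_t$. Let $z=(\frac1n\sum_t\ell(\w_t))^{1/2}\geq\mu$ and $Z_t=\ell_t(\w_t)-\ell_t(\w_*)$. Apply Theorem~\ref{thm:bern}(i) with $\theta=1$ to $(|\g_t|^2-\E_t|\g_t|^2)/L^2$. With probability $1-e^{-s}$,
\[
\sum_t|\g_t|^2\leq2\sum_t\E_t|\g_t|^2+L^2s\leq4\gamma nz^2+L^2s .
\]
Convexity and (\ref{eqn:path}) then give $\frac1n\sum_tZ_t\leq6\eps z+13\eps^2$. Since $|Z_t|\leq2Lr$ and the losses are nonnegative, $\sum_t\E_tZ_t^2\leq2Lr\sum_t(\ell(\w_t)+\mu^2)\leq4Lrnz^2$. Apply Theorem~\ref{thm:bern}(i) to $\Delta_t-Z_t\leq4Lr$ with $\theta=\kappa/(4Lr)$, where $\kappa=\eps/(\mu+2\eps)\leq1/2$. With probability $1-2e^{-s}$ in total,
\[
z^2-\mu^2\leq6\eps z+13\eps^2+\kappa z^2+\frac{4\eps^2}{\kappa}
\leq\frac{z^2-\mu^2}{2}+6\eps z+5\eps\mu+21\eps^2 .
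\]
Thus $z^2-\mu^2\leq12\eps(z+\mu)+42\eps^2$, which forces $\sqrt{\ell(\wb)}\leq z\leq\mu+15\eps$.

The proof of (\ref{eqn:master}) used neither nonnegativity nor smoothness, so it also covers gradients of infinite variance. Let $1<p\leq2$. The function $Q(a)=a\min\{a,\lambda\}$ satisfies $Q(a)\leq\min\{a^2,\lambda^{2-p}a^p\}$ and $Q(a+b)\leq4Q(a)+4Q(b)$. If $\E_t|\g_t|^p\leq G^p$, then (\ref{eqn:cond}) holds with $\lambda=G(n/s)^{1/p}$. For smooth convex losses a moment at $\w_*$ is enough. We have the standard inequality
\[
|\g_t-\nabla\ell_t(\w_*)|^2\leq2\gamma\big(\ell_t(\w_t)-\ell_t(\w_*)-\langle\nabla\ell_t(\w_*),\w_t-\w_*\rangle\big),
\]
and $\langle\nabla\ell(\w_*),\w_t-\w_*\rangle\geq0$ by optimality. So $\E|\nabla\ell_t(\w_*)|^p\leq\sigma^p$ implies $\lambda^2q_t\leq4\lambda^{2-p}\sigma^p+8\gamma\Delta_t$. In that case (\ref{eqn:cond}) holds with $\lambda=\max\{\sigma(4n/s)^{1/p},\,256\gamma r\}$. We have proved the following.

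\begin{thm}\label{thm:clip}
Let the losses be i.i.d.\ and convex with finite mean. Run (\ref{eqn:update}) for $n$ rounds with inputs $r$ and $s\geq1$, and let $\w_*$ minimize $\ell$ over $\Omega_r$. Each of the following bounds holds with probability at least $1-2e^{-s}$.
\begin{itemize}
\item[(a)] Under (A),
\[
\sqrt{\ell(\wb)}\leq\Psi(r)+46\,\eps(r).
\]
\item[(b)] If the gradients are $\gamma$-Lipschitz and $\E|\nabla\ell_t(\w_*)|^p\leq\sigma^p$ for some $p\in(1,2]$, then
\[
\ell(\wb)-\ell(\w_*)\leq128\,\sigma r\left(\frac sn\right)^{1-1/p}+2^{13}\,\frac{\gamma r^2s}{n}.
\]
\item[(c)] If the subgradients used have $p$th moment at most $G^p$ at every point of $\Omega_r$, for some $p\in(1,2]$, then without smoothness
\[
\ell(\wb)-\ell(\w_*)\leq32\,Gr\left(\frac sn\right)^{1-1/p}.
\]
\end{itemize}
\end{thm}

Squaring (a) with $r=R$, $n=T$ and $s=\log(3/\delta)$ gives (\ref{eqn:form}) with $\Lambda=\Lambda(R)$. For $p=2$ and $r$ of the order of the distance to the optimum, (b) is the rate of \citet[Theorem 5.1]{galli}. It needs a second moment instead of sub-Gaussian tails, and no knowledge of $\sigma$, $\gamma$ or $n$. For $p=2$, (c) is the optimal rate of \citet[Proposition 1a]{carmon24}, without knowledge of $G$. Unlike \citet{liua} and \citet{zhang}, we do not distinguish directional moments from moments of the norm.

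\bigskip

The radius is still an input to Theorem~\ref{thm:clip}, and we now turn to this second limitation. Assume (A) and (B), let $T\geq3$, and from here on use (\ref{eqn:defs}) with
\[
n=\lfloor T/3\rfloor,\qquad s=\log(14/\delta).
\]
If $\phi_0=0$ or $n<s$, we return $\wh=0$. Otherwise we form the grid
\[
\G=\{0\}\cup\big\{2^{-j}r_{\max}:0\leq j\leq\lceil\log_2n\rceil\big\},\qquad
r_{\max}=\min\big\{R,\sqrt{n\phi_0/\gamma}\big\},
\]
and process the examples in three epochs of length $n$.
\begin{enumerate}
\item Run (\ref{eqn:update}) in parallel for all $r\in\G$, and call the outputs $\wb_r$. A run with $r=0$ outputs $0$.
\item With $\lh$ denoting the average loss over the second epoch, select
\[
\rh\in\mathop{\arg\min}_{r\in\G}\ \sqrt{\lh(\wb_r)}+250\,\eps(r).
\]
\item Run (\ref{eqn:update}) afresh with radius $\rh$, and return its output $\wh$.
\end{enumerate}
Each example is read once and is used for $O(\log T)$ evaluations of the loss or its gradient.

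Penalizing the square root of a loss to avoid estimating the noise level is the idea of the square-root Lasso \citep{belloni}. Penalized validation is used by \citet{lawrence}. From their second method we also take the plan of estimating a radius and then rerunning, and the use of convexity with gradient concentration at a single point to control the estimate. The difficulty here is to compete with every comparator without a plain union bound over $\G$, which would bring back $\log\log T$. We do this by treating four ranges of $\rh$ separately. In one of them the validation losses need not be accurate at all.

We start with the deviation of $\lh$ at a fixed $\w\in\Omega_r$, where $r>0$. By (\ref{eqn:self}), $\sqrt{\ell_t}$ is $\sqrt{\gamma/2}$-Lipschitz. Also $|\sqrt{\ell_t(\w)}-\sqrt{\phi_0}|^2\leq|\ell_t(\w)-\phi_0|\leq Lr$. Hence
\begin{equation}\label{eqn:interval}
\big|\sqrt{\ell_t(\w)}-\sqrt{\phi_0}\big|\leq\sqrt{v(r)},
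\end{equation}
and by averaging the same holds for $\ell$ and $\lh$. Write $Y=\sqrt{\ell_t(\w)}$, $\mu=\sqrt{\ell(\w)}$ and $a=2\sqrt{v(r)}$. Then $|Y-\mu|\leq a$, so
\[
|Y^2-\mu^2|\leq a(2\mu+a),\qquad\E(Y^2-\mu^2)^2\leq a^2\,\E(Y+\mu)^2\leq4a^2\mu^2 .
\]
For $0<\xi\leq n$, put $\beta=a\sqrt{\xi/n}\leq a$. Theorem~\ref{thm:bern}(i) applies to $\pm(Y^2-\mu^2)$ with $\theta=\beta/[a^2(2\mu+\beta)]$. With probability $1-2e^{-\xi}$ it gives
\begin{equation}\label{eqn:val1}
|\lh(\w)-\mu^2|\leq4\beta\mu+\beta^2 .
\end{equation}
For nonnegative numbers $z,\mu,b,c$,
\begin{equation}\label{eqn:root}
z^2\geq\mu^2-b\mu-c^2\quad\Longrightarrow\quad z\geq\mu-b-c,
\end{equation}
because $(\mu-b-c)^2\leq\mu(\mu-b-c)\leq\mu^2-b\mu-c^2$ when $\mu>b+c$. Thus (\ref{eqn:val1}) implies $\mu-5\beta\leq\sqrt{\lh(\w)}\leq\mu+2\beta$. So with probability $1-2e^{-\xi}$,
\begin{equation}\label{eqn:val2}
\Big|\sqrt{\lh(\w)}-\sqrt{\ell(\w)}\Big|\leq10\sqrt{v(r)\xi/n}.
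\end{equation}
For $\xi>n$, (\ref{eqn:val2}) holds surely by (\ref{eqn:interval}). For $r=0$, both (\ref{eqn:val1}) and (\ref{eqn:val2}) are trivial.

Next we derive a lower bound on $\lh$ that holds on all large balls at once. Let $\uu_\circ$ minimize the continuous and coercive function $\sqrt{\ell(\uu)}+92\alpha|\uu|$ over $\Omega_R$. Put $r_\circ=|\uu_\circ|$ and $\mu_\circ=\sqrt{\ell(\uu_\circ)}$. Moving from $\uu_\circ$ towards any $\w\in\Omega_R$ and using convexity of the norm, we get
\begin{equation}\label{eqn:foc}
\langle\nabla\ell(\uu_\circ),\w-\uu_\circ\rangle\geq-184\,\alpha\mu_\circ\,(|\w|-r_\circ).
\end{equation}
This also holds if $\mu_\circ=0$, since then $\nabla\ell(\uu_\circ)=0$. By (\ref{eqn:self}) and (\ref{eqn:interval}),
\[
\E|\nabla\ell_t(\uu_\circ)|^2\leq2\gamma\mu_\circ^2,\qquad
|\nabla\ell_t(\uu_\circ)-\nabla\ell(\uu_\circ)|\leq2\sqrt{2\gamma}\,(\mu_\circ+2\sqrt\gamma\,r_\circ).
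\]
Apply Theorem~\ref{thm:bern}(ii) and (\ref{eqn:val1}) at $\uu_\circ$ with $\xi=s\leq n$. With probability $1-4e^{-s}$,
\[
|\nabla\lh(\uu_\circ)-\nabla\ell(\uu_\circ)|\leq4\alpha(\mu_\circ+\alpha r_\circ),\qquad
\lh(\uu_\circ)\geq\mu_\circ^2-8\alpha r_\circ\mu_\circ-4\alpha^2r_\circ^2 .
\]
On this event, take any finite $r\in[r_\circ,R]$ and any $\w\in\Omega_r$. Convexity of $\lh$, (\ref{eqn:foc}) and $|\w-\uu_\circ|\leq2r$ give
\[
\lh(\w)\geq\lh(\uu_\circ)+\langle\nabla\lh(\uu_\circ),\w-\uu_\circ\rangle\geq\mu_\circ^2-200\,\alpha r\mu_\circ-12\,\alpha^2r^2 .
\]
Since $\mu_\circ\geq\Psi(r)$, (\ref{eqn:root}) yields
\begin{equation}\label{eqn:E1}
\sqrt{\lh(\wb_r)}\geq\Psi(r)-204\,\alpha r\qquad\text{for all }r\in\G\text{ with }r\geq r_\circ .
\end{equation}

At the two ends of the grid, the failure probabilities can be made to decay geometrically. Let $r_*$ be a fixed minimizer of $\Psi(r)+316\,\eps(r)$ over $\G$, and condition on the first epoch. For a grid point $r=2^{-i}r_*$ with $i\geq0$, use (\ref{eqn:val2}) with $\xi=2^is\geq s+i$, and note that $v(r)\leq2^{-i}v(r_*)$. With probability at least $1-2\sum_{i\geq0}e^{-s-i}\geq1-4e^{-s}$,
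\begin{equation}\label{eqn:E2}
\Big|\sqrt{\lh(\wb_r)}-\sqrt{\ell(\wb_r)}\Big|\leq10\,\eps(r_*)\qquad\text{for all }r\in\G\text{ with }r\leq r_* .
\end{equation}
For a grid point $r\geq L/\gamma$, use (\ref{eqn:val2}) with $\xi=s+\gamma r/L$, so that $v(r)\xi=Lrs+\gamma r^2\leq2n\eps(r)^2$. The $i$th smallest such point has $\gamma r/L\geq2^{i-1}\geq i$. So with probability at least $1-2\sum_{i\geq1}e^{-s-i}\geq1-2e^{-s}$,
\begin{equation}\label{eqn:E3}
\sqrt{\lh(\wb_r)}\geq\Psi(r)-15\,\eps(r)\qquad\text{for all }r\in\G\text{ with }r\geq L/\gamma .
\end{equation}

Only two runs of (\ref{eqn:update}) have to succeed. We apply Theorem~\ref{thm:clip}(a) to the run at $r_*$ in the first epoch, and to the final run conditionally on $\rh$. With probability $1-4e^{-s}$,
\begin{equation}\label{eqn:E4}
\sqrt{\ell(\wb_{r_*})}\leq\Psi(r_*)+46\,\eps(r_*),\qquad
\sqrt{\ell(\wh)}\leq\Psi(\rh)+46\,\eps(\rh).
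\end{equation}
The events (\ref{eqn:E1})--(\ref{eqn:E4}) hold together with probability at least $1-14e^{-s}=1-\delta$. We show that they imply
\begin{equation}\label{eqn:select}
\Psi(\rh)+46\,\eps(\rh)\leq\Psi(r_*)+316\,\eps(r_*).
\end{equation}
By the choice of $\rh$, (\ref{eqn:E2}) and (\ref{eqn:E4}),
\[
\sqrt{\lh(\wb_{\rh})}+250\,\eps(\rh)\leq\sqrt{\lh(\wb_{r_*})}+250\,\eps(r_*)\leq\Psi(r_*)+306\,\eps(r_*).
\]
Hence (\ref{eqn:select}) holds whenever
\[
\Psi(\rh)\leq\sqrt{\lh(\wb_{\rh})}+204\,\eps(\rh)+10\,\eps(r_*).
\]
If $\rh\leq r_*$, this follows from (\ref{eqn:E2}). If $\rh\geq L/\gamma$, it follows from (\ref{eqn:E3}). If $r_\circ\leq\rh<L/\gamma$, then $\eps(\rh)=\alpha\rh$ and it follows from (\ref{eqn:E1}).

The remaining range is $r_*<\rh<\min\{r_\circ,L/\gamma\}$. Here we have no control over $\wb_{\rh}$, which is the reason for the third epoch, but every radius in this range is a good one. The definition of $\uu_\circ$ gives $\Psi(r_*)-\mu_\circ\geq92\alpha(r_\circ-r_*)>0$. Write $\rh=(1-\rho)r_*+\rho r_\circ$ with $0<\rho<1$. Convexity of $\ell$ gives $\Psi(\rh)^2\leq(1-\rho)\Psi(r_*)^2+\rho\mu_\circ^2$, and therefore
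\[
2\Psi(r_*)\big(\Psi(r_*)-\Psi(\rh)\big)\geq\Psi(r_*)^2-\Psi(\rh)^2\geq\rho\big(\Psi(r_*)^2-\mu_\circ^2\big)\geq\rho\,\Psi(r_*)\big(\Psi(r_*)-\mu_\circ\big).
\]
Dividing by $2\Psi(r_*)$, we get $\Psi(r_*)-\Psi(\rh)\geq46\alpha(\rh-r_*)=46(\eps(\rh)-\eps(r_*))$. This proves (\ref{eqn:select}) in the last case. Together with (\ref{eqn:E4}), it shows that with probability $1-\delta$,
\begin{equation}\label{eqn:grid}
\sqrt{\ell(\wh)}\leq\min_{r\in\G}\ \big\{\Psi(r)+316\,\eps(r)\big\}.
\end{equation}

We finally show that the minimum in (\ref{eqn:grid}) is at most $\sqrt{\ell(\uu)}+1265\,\eps(|\uu|)$ for every $\uu\in\Omega_R$. The function $\eps$ is increasing, $\eps(r)\geq r\sqrt{\gamma/n}$, and $\eps(mr)\leq m\eps(r)$ for $m\geq1$. The smallest positive grid point satisfies $r_{\min}\leq\sqrt{\phi_0/(\gamma n)}$.

If $|\uu|>r_{\max}$, then $\eps(|\uu|)\geq\sqrt{\phi_0}=\Psi(0)$, and we take $r=0$. If $r_{\min}/4\leq|\uu|\leq r_{\max}$, we take a grid point in $[\,|\uu|,4|\uu|\,]$. Now let $|\uu|<r_{\min}/4$ and put $D=\sqrt{\phi_0}-\sqrt{\ell(\uu)}$. If $D\leq1265\,\eps(|\uu|)$, we again take $r=0$. Otherwise $\uu\neq0$, and we stretch it by the factor $m=r_{\min}/|\uu|>4$. Convexity gives $\langle\nabla\ell(0),\uu\rangle\leq\ell(\uu)-\phi_0\leq-D\sqrt{\phi_0}$. By smoothness,
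\[
\ell(m\uu)\leq\phi_0-mD\sqrt{\phi_0}+\frac{\gamma r_{\min}^2}{2}\leq\phi_0-\sqrt{\phi_0}\left(mD-\frac{\eps(r_{\min})}{2}\right).
\]
Concavity of the square root gives $\Psi(r_{\min})\leq\sqrt{\phi_0}-mD/2+\eps(r_{\min})/4$. Consequently
\[
\Psi(r_{\min})+316\,\eps(r_{\min})\leq\sqrt{\phi_0}-\frac{mD}{2}+\frac{1265\,m\,\eps(|\uu|)}{4}\leq\sqrt{\phi_0}-\frac{mD}{4}\leq\sqrt{\ell(\uu)}.
\]
The two cases in which we returned $\wh=0$ are immediate. If $\phi_0=0$, the origin is optimal. If $n<s$, then (\ref{eqn:interval}) gives $\sqrt{\phi_0}\leq\sqrt{\ell(\uu)}+\eps(|\uu|)$. This completes the proof of the main result.

\begin{thm}\label{thm:main}
Assume (A) and (B), and let $R,L\in(0,\infty]$, $T\geq3$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output $\wh\in\Omega_R$ of the three-epoch method satisfies
\[
\sqrt{\ell(\wh)}\leq\inf_{\uu\in\Omega_R}\Big\{\sqrt{\ell(\uu)}+1265\,\eps(|\uu|)\Big\}.
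\]
In particular, for a numerical constant $K$ and for all $\uu\in\Omega_R$ simultaneously,
\begin{equation}\label{eqn:final}
\ell(\wh)-\ell(\uu)\leq K\left(\frac{\Lambda(|\uu|)}{T}+\sqrt{\ell(\uu)\frac{\Lambda(|\uu|)}{T}}\right),
\end{equation}
where $\Lambda(r)=\gamma r^2+r\min\{\gamma r,L\}\log(1/\delta)$.
\end{thm}

The second form follows by squaring, since $n\eps(r)^2\leq3\Lambda(r)$ and $n\geq T/5$. The method uses $T$, $\delta$, the domain, and the constants $\gamma$, $L$, $\phi_0$ of the loss function. It uses nothing else about the distribution, and $\ell$ need not have a minimizer.

\bigskip

We now ask whether (\ref{eqn:new}) can be lowered. Let $R<\infty$, $\delta\leq1/16$, $\xi=\log(1/(8\delta))\leq T$ and $v=v(R)$, and fix a level $0\leq\ell_0\leq LR/2$ for the optimal loss. We use two standard two-point arguments, both with losses of the form $\phi(y\w^\top\x)$.

For the first, let $\phi(z)=\int_0^{(R/2-z)_+}\min\{\gamma a,L\}\,da$, so that $\phi(0)\geq v/8$. Let $q=1-e^{-\xi/T}\geq\xi/(2T)$. Under $P_\pm$, the vector $y\x$ equals $(0,\pm1)$ with probability $q$ and $(1,0)$ otherwise. The point $(R/2,\pm R/2)$ has zero loss. With probability $e^{-\xi}=8\delta$, the sample contains only $(1,0)$. So for one of the two signs, $\pm\widehat{w}_2\leq0$ with probability at least $4\delta$. On that event $\ell(\wh)\geq q\phi(0)\geq v\xi/(16T)$.

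For the second, assume $\ell_0\geq v\xi/T$. Put $b=v/(2R)$ and define $a>0$ by $aR+a^2/(2\gamma)=\ell_0$. Let $-\phi'$ equal $a+b$ on $(-\infty,-R/2]$, equal $a$ on $[0,R]$, vanish on $[R+a/\gamma,\infty)$, and be linear in between. Normalize by $\phi(\infty)=0$. Then $\phi$ is convex and nonnegative, $\phi'$ is $\gamma$-Lipschitz, $|\phi'|\leq L$, and $\ell(\w_*)\leq\phi(0)=\ell_0$. Take $d=1$ and $x=1$. Under $P_\pm$, let $y=-1$ with probability $q(1\pm\zeta)$, where
\[
q=\frac{a}{2a+b},\qquad\zeta^2=\frac{\xi}{16qT}.
\]
If $a\geq b/2$, then $q\geq1/4$. Otherwise $\ell_0\leq2aR$, and $q\geq aR/v\geq\xi/(2T)$. In both cases $\zeta\leq1/2$.

On $[R/2,R]$ the slope of $\ell$ is $\pm a\zeta$. By convexity, an output on the wrong side of $3R/4$ has excess loss at least
\[
\frac{a\zeta R}{4}=\frac1{16}\sqrt{\frac{R^2a(2a+b)\xi}{T}}\geq\frac1{16}\sqrt{\frac{v\ell_0\xi}{2T}},
\]
where we used $v\leq\gamma R^2$. Bounding the Kullback--Leibler divergence of one example by its $\chi^2$ divergence gives $\mathrm{KL}(P_+^T\|P_-^T)\leq16Tq\zeta^2=\xi$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\geq4\delta$ \citep[Lemma 2.6]{tsybakov}. Using the first construction when $\ell_0<v\xi/T$ and the second otherwise, we obtain the following.

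\begin{thm}\label{thm:lower}
Let $R<\infty$, $\delta\leq1/16$, $\xi=\log(1/(8\delta))\leq T$ and $0\leq\ell_0\leq LR/2$. For every algorithm, even one that knows all these parameters and $\phi$, there is a problem of the form $\phi(y\w^\top\x)$ with $d\leq2$ and $\ell(\w_*)\leq\ell_0$ on which, with probability greater than $\delta$,
\[
\ell(\wh)-\ell(\w_*)\geq\frac1{23}\max\left\{\frac{v(R)\,\xi}{T},\ \sqrt{\ell_0\,\frac{v(R)\,\xi}{T}}\right\}.
\]
\end{thm}

Since $\xi\geq\frac14\log(1/\delta)$, the coefficient $v$ in (\ref{eqn:new}) is optimal up to a constant. When $L\geq\gamma R$, the quantity $v(R)\xi$ has the same order as $\Lambda(R)$, so the whole bound is minimax optimal. For smaller $L$ we make no optimality claim about the term $\gamma R^2$.

Theorem~\ref{thm:main} cannot do without (B), nor without knowledge of $\gamma$. We adapt the rare-event argument of \citet[Theorem 3]{carmon24}, with $d=1$, $R=L=\infty$ and $\delta=1/4$. Under $P$, every loss is $\frac12(1-w)^2$. Under $P'$, this loss is replaced with probability $q=1/(4T)$ by $\frac12(w+M)^2$, where $M=(1-q)/q$. Both distributions satisfy (A) with $\gamma=1$. Under $P'$ the unique minimizer is $0$, so (\ref{eqn:final}) with $u=0$ forces $\widehat w=0$ with probability at least $3/4$. The two samples are within $1/4$ in total variation, so $\widehat w=0$ with probability at least $1/2$ under $P$. For large $T$ this contradicts (\ref{eqn:final}) with $u=1$, whatever the constant $K$. If the rare loss is $\frac12(1+Mw)^2$ instead, then (B) holds, and the same contradiction applies to any algorithm that is not given $\gamma$.

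Finally, the input $\delta$ in Theorem~\ref{thm:clip} is necessary, as it is in mean estimation \citep{devroye}. Suppose that an algorithm which ignores $\delta$ satisfies (\ref{eqn:form}) with $\uu=\w_*$ and $\Lambda=\Lambda(R)$, under (A) and at every confidence level. Take $R=\gamma=1$, $L=\infty$ and $\ell_t(w)=\frac12(w-z_t)^2$. Under $P_\zeta$, let $z_t=-2T/m$ with probability $\zeta m/T$, and $z_t=1$ otherwise. As $T\to\infty$ with $m$ and $\zeta$ fixed, $\E z_t\to1-2\zeta$ and $\ell(0)/T\to2\zeta/m$. The promised excess loss is therefore at most
\[
K\sqrt{2\zeta\log(e/\delta)/m}+o(1).
\]
Under $P_1$, an output $\widehat w\geq0$ has excess loss at least $1/2$. Taking $\delta=1/2$ and fixing $m$ large enough, we get $P_1(\widehat w<0)\geq1/2$ for large $T$. For $\zeta<1$ we have $\mathrm{KL}(P_1^T\|P_\zeta^T)\leq m\log(1/\zeta)$, so the data processing inequality gives $P_\zeta(\widehat w<0)\geq\zeta^{2m}/4$. For small $\zeta$, an output $\widehat w<0$ has excess loss above $1/4$ under $P_\zeta$. Yet the limiting promise at $\delta=\zeta^{2m}/8$ tends to $0$ as $\zeta\to0$, a contradiction. In particular, neither empirical risk minimization nor adaptive gradient descent with its usual step sizes can attain the bound of Theorem~\ref{thm:clip}(a).

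\end{document}
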